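\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage{fullpage}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fold}{\operatorname{fold}}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\medskip\par}

\title{The Exact Phase Transition of Convex Tensor Robust Principal Component Analysis for Random Tensors of Proportional Tucker Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

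\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
The standard convex model for tensor robust principal component analysis (TRPCA) minimizes a weighted sum of nuclear norms of unfoldings plus an $\ell_1$ norm. We compute its phase transition in the usual random model. The tensor has fixed order $N\ge3$, comparable dimensions $I_n\to\infty$, a Gaussian core, Haar factors and Tucker ranks $c_nI_n$, and the errors are independent and symmetric. Let $\kappa$ be the Donoho--Tanner value of the error rate, and let
\[
\delta=\min_{\theta\ge0,\ \sum_n\theta_n=1}\ \E\Big(1+\sum_n\theta_n\frac{1-c_n}{c_n}\,\xi_n\Big)^{-1},
\]
where the $\xi_n$ are independent Bernoulli variables with means $1-c_n$. If $\delta<\kappa$, explicit weights give exact recovery with probability tending to one. If $\delta>\kappa$, the relative error stays bounded away from zero for all weights, even those chosen from the data. The same $\delta$ is the critical sampling rate for tensor completion. We also characterize recovery for prescribed weights, apart from boundary cases. When all $c_n$ equal $c$, one unfolding has $\delta=2c-c^2$, and each further unfolding strictly lowers $\delta$, with limit $c/(1-c+c^2)$.
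\end{abstract}

\section{Introduction}
\label{sec1}

Multidimensional data such as videos and medical images are often close to tensors of low Tucker rank, but contain gross errors and missing values. TRPCA extends matrix robust PCA~\cite{CLMW} to such data. Its standard convex model penalizes the sum of the nuclear norms (SNN) of the unfoldings~\cite{LMWY,GQ,HMGW}.

The unfoldings share their entries, which makes this model expensive to solve. Jiang and Ng~\cite{JN} reduce the cost by decomposing each unfolding over an active subspace. They compare their method with SNN and with robust PCA on one unfolding through phase transition plots, in which the rank goes up to half the dimension and up to half the entries are corrupted. Sharp transitions have also been observed for tensor completion~\cite{THK}. These experiments raise three questions. Where is the transition? How much is gained by coupling the modes? How should the modes be weighted? The guarantees and lower bounds known to us (Section~\ref{sec2:rel}) give orders of magnitude and do not locate the transition.

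We answer the three questions for the convex model, in the random ensemble of~\cite{JN}, when the ranks are proportional to the dimensions and the dimensions tend to infinity.
\begin{itemize}
\item With the best weights, the transition is at $\delta=\kappa$. Here $\delta$ depends only on the rank ratios, and $\kappa$ only on the rates of clean and corrupted entries (Theorem~\ref{the1}).
\item The minimizer in the definition of $\delta$ gives weights that succeed whenever $\delta<\kappa$. For any other fixed weights, a finite-dimensional problem decides recovery outside boundary cases (Theorem~\ref{the2}).
\item For equal rank ratios, SNN is strictly better than any single unfolding. The gain in $\delta$ is less than a factor of two, and tends to two as the ratio tends to zero (Section~\ref{sec5}).
\item The proof rests on a state evolution for message passing with Kronecker products of projections. It controls covariances in operator norm, which lets us turn an approximate dual certificate into a proof of exact recovery.
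\end{itemize}

Section~2 fixes the model and reviews earlier work. Section~3 constructs the certificate. Section~4 states the theorems and the main lemmas, Section~5 gives examples, and Section~6 concludes. The proofs are in the appendices.

\section{Notations and Preliminaries}
\label{sec2}

We identify tensors in $\mathbb{R}^{I_1\times\cdots\times I_N}$ with vectors in $\mathbb{R}^M$, where $M=\prod_nI_n$. Data tensors are calligraphic and auxiliary ones are mostly in lower case.

\subsection{Tensor Basics}

The mode-$n$ unfolding $\ten{X}_{(n)}$ has $I_n$ rows and $J_n=M/I_n$ columns, and $\fold_n$ is the inverse operation. An $I_n\times I_n$ matrix acts on tensors through mode $n$. The norm $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector. The norms $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_*$ is the nuclear norm. The restriction of $\ten{X}$ to a set $\Omega$ is $\ten{X}_\Omega$. We put $\soft_\tau(z)=\operatorname{sgn}(z)(|z|-\tau)_+$ and $\clip(z)=z-\soft_1(z)$. The variables $Z,Z'$ are independent standard normals.

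\subsection{The Random Model}
\label{sec2:model}

Fix $N\ge3$ and $c_1,\dots,c_N\in(0,1)$. Let $I=\min_nI_n\to\infty$ with $\max_nI_n/I$ bounded, so that $I^2=O(J_n)$. We write w.h.p.\ for ``with probability tending to one''. Constants $C$ do not depend on $I$.

Let $r_n=\lfloor c_nI_n\rfloor$ and $\ten{X}_0=\ten{C}\times_1U_1\cdots\times_NU_N$. The core has independent standard normal entries, and the $U_n$ are independent Haar distributed $I_n\times r_n$ matrices with orthonormal columns. Independently, each entry is \emph{clean} with probability $\beta\in(0,1)$, \emph{corrupted} with probability $\alpha\in[0,1-\beta]$, and \emph{missing} otherwise. Corrupted entries receive independent errors from a fixed symmetric law with no atom at zero. Let $\ten{E}_0$ be the error tensor, $s=\operatorname{sgn}\ten{E}_0$ and $\ten{T}=\ten{X}_0+\ten{E}_0$. Let $\Omega_0$ be the clean set and $\Omega$ the observed set. For weights $w_n\ge0$ we study
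\begin{equation}
\min_{\ten{X}}\ \sum_{n=1}^Nw_n\sqrt{J_n}\,\|\ten{X}_{(n)}\|_*+\|(\ten{T}-\ten{X})_\Omega\|_1.
\label{snn}
\end{equation}
TRPCA is the case $\alpha+\beta=1$, and the weights used in~\cite{JN} are $w_n=1/N$. The relative error is $\mathrm{RSE}=\|\ten{X}-\ten{X}_0\|_F/\|\ten{X}_0\|_F$.

Put $P_n=U_nU_n^T$, $P_n^\perp=\Id-P_n$ and $\Pi=P_1\cdots P_N$. We may write $\ten{X}_0=\Pi g$ with $g$ standard normal in $\mathbb{R}^M$, and we set $x=(c_1\cdots c_N)^{-1/2}\ten{X}_0$. Let $Q_n$ be the polar factor of $x_{(n)}$, and let $V_n$ be the projection onto its row space. Write $H^{[n]}=P_n^\perp H_{(n)}V_n^\perp$.

We need one fact about Haar matrices.
\begin{description}
\item[(H)] For $p\in(c_n,1]$ there are $b_0,b_1\in(0,1)$ with the following property. Let $K$ be a fixed set of at least $pI_n$ rows. For large $I$, with probability at least $1-e^{-b_1I}$, we have $\|P_n^\perp h\|\ge b_1\|h\|$ for all $h$ with at most $2b_0I_n$ nonzero entries in $K$.
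\end{description}
To see this, write $U_n=G(G^TG)^{-1/2}$ with $G$ Gaussian. The singular values of a $k\times r$ Gaussian matrix lie within $\sqrt r+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$~\cite{DS}. So any fixed set of at least $(p+c_n)I_n/2$ rows of $U_n$ has least singular value at least a constant $b_1$, except with exponentially small probability. A vector $h$ vanishing on those rows satisfies $\|P_nh\|^2\le(1-b_1^2)\|h\|^2$. A union bound over the supports in $K$ gives (H) for small $b_0$.

By concentration on the sphere and by (H) with $p=1$, there are $b_0>0$ and $\eta\in(0,1)$ such that w.h.p., for all $n$,
\begin{equation}
\|P_n-c_n\Id\|_\infty\le I^{-1/3},\qquad \|P_nh\|\le\eta\|h\|\ \text{ whenever }|\operatorname{supp}h|\le b_0I_n.
\label{good}
\end{equation}
Except in Lemma~\ref{lemL1}, we condition on the $U_n$ and treat them as a deterministic sequence satisfying (\ref{good}).

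\subsection{Related work}
\label{sec2:rel}

Huang, Mu, Goldfarb and Wright~\cite{HMGW} proved exact recovery by SNN under incoherence conditions, for ranks up to order $I/\log^2I$ and a small constant corruption rate. The nonconvex methods of~\cite{CLX,DTMC} allow adversarial errors, at rates that decay polynomially in the rank. For Gaussian measurements, Oymak et al.~\cite{OJFEH} and Mu et al.~\cite{MHWG} showed that a sum of norms does not improve on the order of the best single norm.

The condition $\delta+(1-\kappa)<1$ has the form of the demixing rule of Amelunxen, Lotz, McCoy and Tropp~\cite{ALMT}. That rule is proved when one component is rotated by a Haar matrix of size $M$. Such a rotation is not available here, since the factors have only $O(I^2)$ degrees of freedom.

Bayati, Lelarge and Montanari~\cite{BLM} used approximate message passing to build dual certificates and to prove universality of the Donoho--Tanner transition~\cite{DT}. We follow this idea, with an iteration of the orthogonal, or vector, type~\cite{MP,RSF}. Universality of such iterations for structured matrices is studied in~\cite{DLS,WZF,GJKP}. The theorem of~\cite{DLS} requires entries of size $M^{-1/2+o(1)}$, whereas ours are of size $I^{-1/2}$ along fibers. Our proof uses Gaussian Stein kernels, as in~\cite{Ch}, and the centering of words from free probability. The step to exact recovery adapts the truncation scheme of Lyubarskii and Vershynin~\cite{LV} and the Lipschitz decoders of Cohen, DeVore, Petrova and Wojtaszczyk~\cite{CDPW}.

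\section{Our Method}
\label{sec3}

We first define a system of scalars. We then give an iteration whose limit they describe.

\subsection{The Scalar System}

For $\sigma>0$ put
\begin{equation}
d=\beta\,\Prob(\sigma|Z|<1),\quad q=\alpha+\beta\,\E\clip(\sigma Z)^2,\quad
\nu=\frac{q-d^2\sigma^2}{(1-d)^2},\quad \psi=\beta\,\E(\sigma|Z|-1)_+-\alpha .
\label{scal}
\end{equation}
Gaussian integration by parts gives $d\sigma=\beta\E[Z\clip(\sigma Z)]$. Hence $\nu>0$ and $\psi=d\sigma^2-q$. The function $\psi$ is strictly increasing and has one zero $\sigma_*\ge0$. The \emph{Donoho--Tanner value} is
\begin{equation}
\kappa=d(\sigma_*).
\end{equation}
If $\alpha=0$, then $\sigma_*=0$ and $\kappa=\beta$. If $\alpha+\beta=1$, then $1-\kappa$ is the familiar fraction of Gaussian measurements needed for $\ell_1$ recovery of a vector of density $\alpha$~\cite{DT,ALMT}.

Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with $\E\xi_n=1-c_n$. For a nonempty set $S$ of modes define
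\begin{equation}
\delta_S=\min\Big\{\E\Big(1+\sum_{n\in S}\theta_n\frac{1-c_n}{c_n}\xi_n\Big)^{-1}:\ \theta_n\ge0,\ \sum_{n\in S}\theta_n=1\Big\},
\qquad \pi_S=\prod_{n\in S}c_n .
\label{delta}
\end{equation}
The minimization is convex, and $\pi_S<\delta_S<1$.

For $t\in[0,\infty)^N$ let $R=(1+\sum_nt_n\xi_n)^{-1}$. Call $t$ \emph{admissible} if $\E R<\beta$. In that case define $\sigma$ by $d(\sigma)=\E R$, and put
\begin{equation}
\gamma_n(t)=\big(\nu\,\E[R^2\mid\xi_n=1]\big)^{1/2},\qquad m(t)=d^2\sigma^2-\nu\Var R .
\label{gm}
\end{equation}
Since $R-R^2=\sum_nt_n\xi_nR^2$, we also have
\begin{equation}
m(t)=\sum_n(1-c_n)t_n\gamma_n^2+\frac{d\,\psi}{1-d}.
\label{mid}
\end{equation}

\begin{lemma}
\label{lemray}
Let $t$ have support $S$, with $\pi_S<\beta$. The set of $u>0$ for which $ut$ is admissible is a half-line. On it, $m(ut)$ is continuous and strictly increasing. Its limit at the left end is at most zero. Its limit at infinity is $m_S=\pi_S\psi(\sigma_S)/(1-\pi_S)$, where $d(\sigma_S)=\pi_S$.
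\end{lemma}
The proof is in Appendix~\ref{appA}. We set $m_S=0$ if $\pi_S\ge\beta$. Thus $m_S>0$ exactly when $\pi_S<\kappa$.

\subsection{Message Passing Algorithm}
\label{sec3:alg}

Encode the type of entry $i$ by a standard normal $\zeta_i$. The entry is missing, clean or corrupted according to which of three consecutive intervals contains $|\zeta_i|$, and an error has the sign of $\zeta_i$. Then $s_i=s(\zeta_i)$ and $1_{\Omega_0}(i)=\chi(\zeta_i)$, with $s$ odd and $\chi$ even. Put
\[
F(z,\zeta)=s(\zeta)+\chi(\zeta)\clip(z).
\]
For small $\varepsilon>0$ choose $F_\varepsilon=s_\varepsilon+\chi_\varepsilon\clip_\varepsilon$. The three new functions keep their parities, have bounded derivatives of all orders, and satisfy:
\begin{itemize}
\item $|\clip_\varepsilon|\le1$, $|\clip_\varepsilon-\clip|\le\varepsilon$ and $0\le\clip_\varepsilon'\le1$;
\item $\chi_\varepsilon\ge0$, $|s_\varepsilon|+\chi_\varepsilon\le1$, and $(s_\varepsilon,\chi_\varepsilon)=(s,0)$ wherever $\chi=0$;
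\item $(s_\varepsilon,\chi_\varepsilon)=(0,1-\varepsilon)$ on a subset of $\{\chi=1\}$ of Gaussian measure at least $\beta-\varepsilon$.
\end{itemize}
Let $\Gamma\subset\Omega_0$ be the set of entries for which $\zeta_i$ lies in this subset.

Fix an admissible $t$ with $m(t)>0$. Replace $d$ and $q$ by $\E\partial_1F_\varepsilon(\sigma Z,Z')$ and $\E F_\varepsilon(\sigma Z,Z')^2$, and define $\nu,\gamma_n,m$ from them by (\ref{scal}) and (\ref{gm}). The new $d$ and $q$ converge to the old ones, locally uniformly in $\sigma$, as $\varepsilon\to0$. By Lemma~\ref{lemray} and the intermediate value theorem, there are $\sigma_\varepsilon\to\sigma$ and multiples $t_\varepsilon\to t$ of $t$ for which $\E R=d$ still holds and \emph{the value of $m$ is unchanged}. Algorithm~\ref{alg1} uses these adjusted parameters. It serves only as a device in the proofs.

\begin{algorithm}[h]
\caption{Construction of the certificate}
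\label{alg1}
\textbf{Initialize:} $z^0=\sigma x$ and $\mathsf{R}=(\Id+\sum_nt_nP_n^\perp)^{-1}$.
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE $y^k=F_\varepsilon(z^k,\zeta)$, entrywise.
\STATE $v^k=(y^k-d\,z^k)/(1-d)$.
\STATE $z^{k+1}=v^k+(\sqrt m\,x-\mathsf{R}v^k)/d$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $e^k=d\,(z^{k+1}-z^k)$ and $W_n=t_nP_n^\perp\mathsf{R}v^k$. Then $\sum_nW_n=v^k-\mathsf{R}v^k$, and substitution gives
\begin{equation}
y^k=\sqrt m\,x+\sum_nW_n-e^k,\qquad
\frac{d}{1-d}(y^k-z^k)=\mathsf{R}v^k-\sqrt m\,x+e^k .
\label{ident}
\end{equation}
The first identity yields a dual certificate on one side of the transition. The second yields a descent direction on the other side.

\section{Theoretical Analysis}
\label{sec4}

All statements in this section concern the model of Section~\ref{sec2:model}.

\subsection{Threshold Analysis}

The set $S$ below lists the unfoldings that may be used. Taking all modes gives SNN, and taking one mode gives matrix robust PCA on an unfolding.

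\begin{theorem}
\label{the1}
Let $S$ be a nonempty set of modes.
\begin{description}
\item[(I)] Suppose $\delta_S<\kappa$. Let $\theta$ be a minimizer in (\ref{delta}), extended by zero outside $S$, and let $t_n=\theta_n(1-c_n)/c_n$. Then $t$ is admissible and $m(t)>0$. With the weights $w_n=\theta_n\sqrt{m(t)/c_n}$, w.h.p.\ $\ten{X}_0$ is the unique solution of (\ref{snn}).
\item[(II)] Suppose $\delta_S>\kappa$. There is $\epsilon_0>0$ such that w.h.p., simultaneously for all nonzero weights supported in $S$, every solution of (\ref{snn}) has $\mathrm{RSE}\ge\epsilon_0$.
\end{description}
If $\alpha=0$, so that $\kappa=\beta$, both parts also hold for tensor completion, where the $\ell_1$ term is replaced by the constraint $\ten{X}_\Omega=\ten{T}_\Omega$.
\end{theorem}

\begin{theorem}
\label{the2}
Fix weights $w$, independent of $I$, with support $S\ne\emptyset$. Put $a=\sum_nw_n\sqrt{c_n}$ and
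\[
\Lambda(w)=\inf\Big\{\max_{n\in S}\frac{t_n\gamma_n(t)}{w_n}:\ t\text{ admissible with support }S,\ m(t)=a^2\Big\},
\]
where $\inf\emptyset=\infty$.
\begin{description}
\item[(I)] If $\Lambda(w)<1$, then w.h.p.\ $\ten{X}_0$ is the unique solution of (\ref{snn}).
\item[(II)] If $\Lambda(w)>1$ and $a^2\ne m_S$, there is $\epsilon_0>0$ such that w.h.p.\ every solution has $\mathrm{RSE}\ge\epsilon_0$.
\end{description}
\end{theorem}
Parts (I) are proved in Appendix~\ref{appF}. They use only the signs of the errors, so they hold for arbitrary magnitudes. Parts (II) are proved in Appendix~\ref{appG}. The proofs rely on the four lemmas below, which are proved in Appendices~\ref{appB}--\ref{appE}.

\subsection{Convergence Analysis}

Let $\mathbb{A}$ be the algebra of polynomials $A=\varphi(P_1^\perp,\dots,P_N^\perp)$ with coefficients independent of $I$. It contains $\Pi$ and $\mathsf{R}$. The \emph{mean} of $A$ is $\overline A=\E\varphi(\xi_1,\dots,\xi_N)$. By (\ref{good}), the entries of $A-\overline A\,\Id$ tend to zero uniformly.

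\begin{lemma}
\label{lemSE}
Let $f:\mathbb{R}^2\to\mathbb{R}$ be odd, with bounded derivatives of every positive order. Let $\sigma>0$, $b\in\mathbb{R}$ and $A\in\mathbb{A}$ satisfy
\[
\overline A=0,\qquad\E\partial_1f(\sigma Z,Z')=0,\qquad b^2+\overline{A^2}\;\E f(\sigma Z,Z')^2=\sigma^2 .
\]
Put $z^0=\sigma x$, $v^k=f(z^k,\zeta)$ and $z^{k+1}=bx+Av^k$. For fixed $k$, the vector $(z_i^0,\dots,z_i^k,\zeta_i)$ converges in law, uniformly in $i$, to a centered Gaussian vector $(Z_0,\dots,Z_k,Z')$. Here $\Var Z_j=\sigma^2$, and $Z'$ is independent of the $Z_j$. Moreover, for $j\le k$,
\begin{equation}
\big\|\Cov(v^k,v^j)-\E[f(Z_k,Z')f(Z_j,Z')]\,\Id\big\|\to0,\qquad\|\Cov(v^k,x)\|\to0 .
\label{cov}
\end{equation}
\end{lemma}

Algorithm~\ref{alg1} satisfies the hypotheses, with $f=(F_\varepsilon-d\,z)/(1-d)$, $b=\sqrt m/d$ and $A=\Id-\mathsf{R}/d$. Indeed $\E f^2=\nu$ and $\overline{A^2}=\Var R/d^2$.

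Expand $f$ in Hermite polynomials in its first variable, and use $1-u^j\le j(1-u)$ for $|u|\le1$. This gives
\[
\E\big(f(Z_k,Z')-f(Z_{k-1},Z')\big)^2\le\E(\partial_1f)^2\;\E(Z_k-Z_{k-1})^2 .
\]
We have $\E(\partial_1f)^2\le d/(1-d)$, because $0\le\partial_1F_\varepsilon\le1$. Since $z^{k+1}-z^k=A(v^k-v^{k-1})$, (\ref{cov}) now yields
\begin{equation}
\E(Z_{k+1}-Z_k)^2\le4\sigma^2\varrho^k,\qquad\varrho=\frac{\Var R}{d(1-d)}<1 .
\label{contr}
\end{equation}
The last inequality holds because $\E R^2<\E R=d$.

\subsection{Exactness Analysis}

After finitely many steps the residual $e^k$ is small but nonzero. The next three lemmas absorb it. Call a tensor \emph{regular} if it is an odd function of $(g,\zeta)$ whose Euclidean Lipschitz constant is bounded as $I\to\infty$. All iterates of Algorithm~\ref{alg1} are regular.

\begin{lemma}
\label{lemgram}
Let $u,u'$ be regular, and identify tensors with their mode-$n$ unfoldings. Put $\Theta(u)=c_nJ_n^{-1}\E[ux^T]$. The following hold w.h.p.
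\begin{description}
\item[(I)] $\|uu'^T-\E uu'^T\|\le C\sqrt{IJ_n}$, $\|xx^T/J_n-P_n/c_n\|\le CI^{-1/2}$, and all columns of $x$ have norm at most $C\sqrt I$.
\item[(II)] $\|\sqrt{J_n}Q_n-\sqrt{c_n}\,x\|_\infty\le I^{-1/4}$ and $\|uV_n-\Theta(u)x\|_\infty\le I^{-1/4}$.
\end{description}
\end{lemma}

Define the norm $\mathcal{N}_n(H)=\|H\|_1+\sqrt{J_n}\|H^{[n]}\|_*$.

\begin{lemma}
\label{lemcorr}
For $\tau>0$ and $\omega\in(0,1)$ there is $L_0$ with the following property. Let $L\ge L_0$ be fixed, and let $\rho$ be an odd $L$-Lipschitz function of $(g,\zeta)$ with $\max_i\Prob(|\rho_i|>\tau)\le\exp(-L^\omega)$ for all large $I$. Then w.h.p.
\[
|\langle\rho,H\rangle|\le C_0\,\tau\,\mathcal{N}_n(H)\quad\text{for all }H,
\]
where $C_0$ depends only on $b_0$ and $\eta$ in (\ref{good}).
\end{lemma}

\begin{lemma}
\label{lemL1}
Let $\Gamma$ be independent of $\ten{X}_0$ and contain each entry independently with a fixed probability $p>c_n$. There is $C_1$ such that w.h.p.
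\[
\mathcal{N}_n(H)\le C_1\big(\|H_\Gamma\|_1+\sqrt{J_n}\|H^{[n]}\|_*\big)\quad\text{for all }H.
\]
\end{lemma}

\section{Examples and Discussions}
\label{sec5}

\subsection{Equal Rank Ratios}

Let $c_n=c$ for all $n$, and let $|S|=\ell$. By convexity and symmetry the uniform $\theta$ is a minimizer. So equal weights attain the threshold, and
\begin{equation}
\delta_S=\delta_\ell(c)=\sum_{k=0}^{\ell}\binom{\ell}{k}(1-c)^kc^{\ell-k}\,\frac{\ell c}{\ell c+(1-c)k}.
\label{equal}
\end{equation}
This is the expectation of a strictly convex function of the average of $\xi_1,\dots,\xi_\ell$. An average of $\ell+1$ terms is the mean of its leave-one-out averages. Jensen's inequality and the law of large numbers therefore give
\[
2c-c^2=\delta_1(c)>\delta_2(c)>\delta_3(c)>\cdots,\qquad\lim_{\ell\to\infty}\delta_\ell(c)=\frac{c}{1-c+c^2}>c .
\]
Hence $1<\delta_1/\delta_\ell<2$ for $\ell\ge2$. As $c\to0$, the term $k=\ell$ dominates (\ref{equal}) for $\ell\ge2$, so the ratio tends to two. Table~\ref{tab1} lists some values.

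\begin{table}[h]
\centering
\caption{Critical rank ratio $r/I$ for fully observed third-order tensors with the best weights. The values are rounded solutions of $\delta_\ell(c)=\kappa$, not simulations.}
\label{tab1}
\vspace{0.5em}
\begin{tabular}{cccc}
\hline
corruption rate $\alpha$&$\kappa$&one unfolding&SNN\\
\hline
0.1&0.67&0.43&0.48\\
0.2&0.49&0.29&0.35\\
0.5&0.17&0.09&0.14\\
\hline
\end{tabular}
\end{table}

\subsection{Unequal Rank Ratios and Active Subspaces}

The optimality condition for (\ref{delta}) at $\theta=(1,0,\dots,0)$ shows that the first unfolding alone has the same threshold as SNN exactly when
\[
c_n(1-c_1)^2\ge(1-c_n)^2(1+c_1-c_1^2)\qquad\text{for all }n\ne1 .
\]
In particular, any other mode with $c_n<(3-\sqrt5)/2$ improves on the first unfolding, however small $c_1$ is.

The active subspace model of~\cite{JN} is problem (\ref{snn}) with upper bounds on the Tucker ranks. If these bounds are at least $r_n$, then in the cases (I) above $\ten{X}_0$ is also the only tensor that minimizes it globally. Parts (II) make no claim about that nonconvex model.

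\section{Conclusions}

For random Tucker tensors of proportional rank with independent symmetric errors, we have located the transition of the convex TRPCA model, found weights that attain it, and computed the gain over a single unfolding. We have not treated the boundary $\delta_S=\kappa$, the width of the transition at finite size, non-Gaussian cores, or errors with biased signs.

\appendix

\section{Proof of Lemma~\ref{lemray}}
\label{appA}

\begin{proof}
Along the ray $ut$, the mean $\E R$ decreases strictly from $1$ to $\pi_S$. So the admissible $u$ form a half-line, on which $\sigma$ increases from $0$ to $\sigma_S$.

Put $p=d\sigma$, $Y=1-R$ and $V=\Var Y/(\E Y)^2$. Then $m=p^2-V(q-p^2)$. Since $u\,\partial_uY=Y(1-Y)$, the Cauchy--Schwarz inequality gives
\[
u\,\partial_u\log(1+V)=2\frac{\E Y^2}{\E Y}-2\frac{\E Y^3}{\E Y^2}\le0 .
\]
Next, $p'(\sigma)=\beta\E[Z^2;\sigma|Z|<1]>0$ and $q'=2\sigma p'$. With $V$ held fixed, the derivative of $m$ in $\sigma$ is $2\sigma p'(d-V(1-d))$. This is positive because $\Var R<d(1-d)$. As $q>p^2$, it follows that $m(ut)$ is strictly increasing.

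At the left end, $m\le p^2\to0$. At infinity, $\E[R-R^2]\to0$, and (\ref{mid}) gives the limit $m_S$.
\end{proof}

\section{Proof of Lemma~\ref{lemSE}}
\label{appB}

We use Gaussian concentration and two standard facts~\cite{BoLM,Ch}. Let $G,G'$ be independent standard normal vectors and $G_u=uG+\sqrt{1-u^2}\,G'$. For Lipschitz functions $X,Y$ of $G$ and $p\ge2$,
\begin{equation}
\|X-\E X\|_{L^p}\le C_p\big\|\,\|\nabla X\|\,\big\|_{L^p},\qquad
\Cov(X,Y)=\int_0^1\E\langle\nabla X(G),\nabla Y(G_u)\rangle\,du ,
\label{gauss}
\end{equation}
with $C_2=1$. In particular, regular tensors are centered, and have bounded covariance operators and uniformly sub-Gaussian entries. So convergence in law of their entries implies convergence of moments.

A \emph{word} is a product of a fixed number of $M\times M$ matrices with bounded operator norms. Each factor is either deterministic, or a random diagonal matrix whose diagonal is an $O(1)$-Lipschitz function of $G$. Suppose $X$ is multilinear in finitely many such diagonal factors $D$, each occurrence being counted separately. Then (\ref{gauss}) and Minkowski's inequality give
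\begin{equation}
\|X-\E X\|_{L^p}^2\le C\sum_D\sum_h\|\partial X/\partial D_{hh}\|_{L^p}^2 .
\label{poin}
\end{equation}

\begin{lemma}
\label{lemHS}
If a word $W$ has a deterministic factor of Frobenius norm at most $1$, then $\sum_{i,j}\|W_{ij}\|_{L^p}^2\le C$. For an arbitrary word, the same bound holds for the sum over any one row or column.
\end{lemma}
\begin{proof}
The second claim follows from the first on multiplying by a coordinate projection of rank one. We prove the first for all $p$ by induction on the number of random factors. The means contribute $\|\E W\|_F^2\le C$. By (\ref{poin}), the fluctuations contribute at most a constant times the sum, over the splittings $W=W'DW''$, of
\[
\sum_{i,h,j}\|W'_{ih}\|_{L^{2p}}^2\|W''_{hj}\|_{L^{2p}}^2 .
\]
One of $W',W''$ contains the special factor. Apply the first claim to it, and the second claim to the other.
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lemSE}.}
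Let $G$ consist of any fixed number of independent copies of $(g,\zeta)$. A \emph{replica} is a linear combination of these copies with a fixed unit coefficient vector. Passing from $G$ to $G_u$ produces further replicas. The \emph{variables of level $k$} are $\zeta,z^0,\dots,z^k$, evaluated at any replicas.

A \emph{diagonal of level $k$} has $i$th entry $\varphi(\cdot)$, evaluated at the $i$th entries of finitely many variables of level $k$. Here $\varphi$ is fixed and bounded, with bounded derivatives of all orders. All variables are odd in $G$, so an even or odd $\varphi$ gives a diagonal of the same parity in $G$. We prove two assertions by induction on $k$. The first is:
\begin{description}
\item[$(\mathrm{G}_k)$] The $i$th entries of any finite family of variables of level $k$ converge in law, uniformly in $i$, to a centered Gaussian vector that does not depend on $i$. In the limit the $\zeta$'s are independent of the $z$'s, and each $z$ has variance $\sigma^2$.
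\end{description}
Given $(\mathrm{G}_k)$, define the mean of a diagonal of level $k$ as the limit of $\E D_{ii}$. A \emph{letter} has one of two types: it is an element of $\mathbb{A}$ or an even diagonal of level $k$. A \emph{chain} is a nonempty product of letters of mean zero with alternating types. Every product of letters is a linear combination of $\Id$ and chains. To see this, split each letter into its mean and a centered part, merge neighbors of the same type, and induct on the length. The second assertion is:
\begin{description}
\item[$(\mathrm{F}_k)$] Let $W$ be a chain of level $k$. (a) If $W$ contains a letter of $\mathbb{A}$, then $\max_{i,j}\|W_{ij}\|_{L^p}\to0$ for each finite $p$. (b) If $W$ contains a diagonal letter, then $\|\E W\|\to0$.
\end{description}
By (a), all off-diagonal entries of any product of letters tend to zero in $L^p$, uniformly.

Put $D_j=\diag\partial_1f(z^j,\zeta)$ and $B_j=\diag\partial_2f(z^j,\zeta)$. Both are even, and $(\mathrm{G}_j)$ shows that $D_j$ has mean zero. By the chain rule, $\partial_gv^k$ and $\partial_\zeta v^k$ are linear combinations, respectively, of
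\begin{equation}
D_kAD_{k-1}\cdots AD_j\,\Pi\qquad\text{and}\qquad D_kA\cdots D_{j+1}A\,B_j\qquad(0\le j\le k).
\label{jac}
\end{equation}
For $j=k$ the second product is $B_k$. Also $\partial z^{k+1}=b\,\partial x+A\,\partial v^k$, where $\partial_gx$ is a multiple of $\Pi$. For variables $y,y'$ of level $k$, define the \emph{kernel} $K_{jl}=\langle\nabla y_j(G_u),\nabla y'_l(G)\rangle$. It is a linear combination of products of letters of level $k-1$. For $k=0$ it lies in $\mathbb{A}$.

Assertion $(\mathrm{G}_0)$ follows from (\ref{good}). Now assume $(\mathrm{G}_k)$ and, if $k\ge1$, $(\mathrm{F}_{k-1})$.

\medskip\noindent\emph{Step 1: proof of $(\mathrm{F}_k)$.}
Induct on the number $\ell$ of diagonal letters. The case $\ell=0$ is (\ref{good}). For $\ell\ge1$ we first prove (b). We may remove outer letters of $\mathbb{A}$, and then $\ell=1$ follows from $(\mathrm{G}_k)$. So let $\ell\ge2$ and $W=D\widetilde W$, with $D$ diagonal. For deterministic unit vectors $\phi,\phi'$,
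\[
\E\langle\phi,W\phi'\rangle=\sum_j\phi_j\Cov\big(D_{jj},(\widetilde W\phi')_j\big)+o(1).
\]
Apply (\ref{gauss}), differentiating $D$ and one diagonal letter $D'$ of $\widetilde W=LD'L^+$. The sum becomes an integral over $u$ of finitely many terms of the form
\begin{equation}
\E\sum_lX_l(K)\,O'_{ll}\,(L^+\phi')_l,\qquad X_l(K)=\sum_j\phi_jO_{jj}L_{jl}K_{jl}.
\label{term}
\end{equation}
Here $O,O'$ are odd diagonals of level $k$, since they come from first derivatives of even functions. The matrix $K$ is a product of letters of level $k-1$. The chain $L$ begins and ends in $\mathbb{A}$ and has fewer than $\ell$ diagonal letters.

The entrywise product of $L$ and $K$ has norm at most $\|L\|\|K\|$, so (\ref{term}) is bounded uniformly in $u$. By Cauchy--Schwarz and dominated convergence, it suffices to show for fixed $u$ that
\begin{equation}
\sup_\phi\sum_l\E X_l(K)^2\to0 .
\label{key}
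\end{equation}
Each $X_l(K)$ is odd in $(G,G')$, so it has mean zero and (\ref{poin}) bounds its second moment. We prove (\ref{key}) by induction on the number of diagonal letters in $K$. There are three kinds of derivative.
\begin{itemize}
\item Derivatives in $O$ contribute at most $\sum_{j,l}\phi_j^2\|L_{jl}\|_{L^4}^2\|K_{jl}\|_{L^4}^2$. This tends to zero, by (a) for $L$ and Lemma~\ref{lemHS} for the rows of $K$.
\item Let $L=L'D''L''$. The derivative in $D''_{hh}$ is $Y_{hl}L''_{hl}$, with $Y=L'^T\diag(\phi)OK$. The entries of $L''$ tend to zero by (a), and $\sum_{h,l}\|Y_{hl}\|_{L^4}^2\le C$ by Lemma~\ref{lemHS}. So the contribution tends to zero.
\item Let $K=K'D''K''$. The derivative in $D''_{hh}$ is $Y_{hl}K''_{hl}$, now with $Y=K'^T\diag(\phi)OL$. The terms $h\ne l$ contribute $o(1)$, by $(\mathrm{F}_{k-1})$ and Lemma~\ref{lemHS}. For $h=l$ we have $Y_{ll}=X_l(K')$ and $|K''_{ll}|\le C$. These terms contribute $o(1)$, because $K'$ has fewer diagonal letters than $K$.
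\end{itemize}
This proves (\ref{key}), and hence (b).

For (a), remove outer diagonal letters, which are bounded. If a diagonal letter remains, the means of the entries tend to zero by (b). By (\ref{poin}), the squared $L^p$ fluctuation of $W_{ij}$ is bounded by sums $\sum_h\|W'_{ih}\|_{L^{2p}}^2\|W''_{hj}\|_{L^{2p}}^2$, where $W=W'DW''$. These tend to zero, by (a) for $W'$ and Lemma~\ref{lemHS} for $W''$.

\medskip\noindent\emph{Step 2: an algebraic identity.}
Let $E$ be a letter, and let each of $W_1,W_2$ be a chain or empty. Suppose that $W_1E$ and $W_2E$ are alternating and begin with the same type. We claim that $W_1EW_2^T$ is a letter of that type plus a linear combination of chains of length at least two.

Split $E$ into its centered part and its mean. The centered part gives a chain, which has length at least two unless both $W_i$ are empty. The mean gives a multiple of $W_1W_2^T$. If both $W_i$ are nonempty, merge their last letters and induct on the length. If exactly one is empty, the other begins with the type of $E$ and ends with the other type, so its length is at least two. If both are empty, the claim is trivial.

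\medskip\noindent\emph{Step 3: covariances.}
Express $\Cov(v^k,v^j)$ by (\ref{gauss}) and (\ref{jac}). Apply Step~2, with $E=\Pi$ or with $E$ a product of two matrices $B$. The integrand is a diagonal letter plus chains of length at least two. By $(\mathrm{G}_k)$ and (b), the covariance is a multiple of $\Id$ up to $o(1)$ in operator norm. Its diagonal entries identify the multiple as $\E[f(Z_k,Z')f(Z_j,Z')]$.

The matrix $\Cov(v^k,x)$ is a linear combination of the matrices $\E[D_kA\cdots D_j]\Pi$, which tend to zero by (b). This proves (\ref{cov}). It follows that $\Var z_i^{k+1}\to b^2+\overline{A^2}\,\E f^2=\sigma^2$, uniformly in $i$.

\medskip\noindent\emph{Step 4: proof of $(\mathrm{G}_{k+1})$.}
By Step~2, the kernel of two $z$-variables of level $k+1$ is an element of $\mathbb{A}$ plus chains of length at least two. By (a), its diagonal entries converge in $L^2$ to a constant, uniformly in $i$. The kernel of a $z$-variable and a $\zeta$-variable is a sum of products of a matrix $B_j$ and a chain containing $A$. Its entries therefore tend to zero. The kernel of two $\zeta$-variables is a multiple of $\Id$.

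Let $Y$ be a fixed linear combination of the $i$th entries of variables of level $k+1$. We have shown that $\int_0^1\langle\nabla Y(G),\nabla Y(G_u)\rangle du$ converges in $L^2$ to a constant $V$. By (\ref{gauss}), the characteristic function $\varphi$ of $Y$ satisfies $\varphi'(\lambda)=-V\lambda\varphi(\lambda)+o(|\lambda|)$, uniformly in $i$. Hence $Y$ converges in law to a centered normal of variance $V$. The limiting covariances between $z$'s and $\zeta$'s vanish. Together with Step~3, this proves $(\mathrm{G}_{k+1})$.
\end{proof}

\section{Proof of Lemma~\ref{lemgram}}
\label{appC}

\begin{proof}
(I) Stack $u$ and $u'$ into a matrix $Y$ with $2I_n$ rows. For a unit vector $\phi$, the function $\|Y^T\phi\|$ is $O(1)$-Lipschitz, and its second moment is $O(J_n)$. By Gaussian concentration it lies within $C\sqrt I$ of its $L^2$ norm, except with probability $e^{-10I_n}$. Its square then lies within $C\sqrt{IJ_n}$ of its mean. A union bound over a $1/4$-net of size $9^{2I_n}$ proves the first bound.

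The second bound follows, since $\E xx^T/J_n=(1/c_n+O(1/I))P_n$. The bound on the columns follows from Gaussian concentration and a union bound.

(II) Let $\mathcal{G}$ be the event that (I) holds for all pairs taken from $u$ and $x$. It is invariant under $(g,\zeta)\mapsto-(g,\zeta)$. Put $\Sigma=xx^T/J_n$. The two matrices to be bounded have the form $\Xi x$, with
\[
\Xi=(\Sigma^+)^{1/2}-\sqrt{c_n}P_n\qquad\text{or}\qquad\Xi=J_n^{-1}ux^T\Sigma^+-\Theta(u).
\]
In both cases $\Xi$ is even, and $\|\Xi\|\le CI^{-1/2}$ on $\mathcal{G}$.

On $\mathcal{G}$ we also have $\|u\|,\|x\|\le C\sqrt{J_n}$, and $\Sigma$ is uniformly positive definite on the fixed range of $P_n$. So the restriction of $\Xi$ to $\mathcal{G}$ is $CJ_n^{-1/2}$-Lipschitz in operator norm. Each entry of $\Xi x$ is therefore an odd function on $\mathcal{G}$ with Lipschitz constant
\[
C\big(I^{-1/2}+\sqrt{I/J_n}\big)\le CI^{-1/2}.
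\]
Extend it to the whole space with the same constant, and take the odd part of the extension. The result has mean zero and agrees with the entry on $\mathcal{G}$. Gaussian concentration and a union bound over the $M$ entries finish the proof.
\end{proof}

\section{Proof of Lemma~\ref{lemcorr}}
\label{appD}

\begin{proof}
We work with mode-$n$ unfoldings and take $L$ large. Let $\Theta$ be a deterministic $I_n\times I_n$ matrix with $\|\Theta\|\le1/L$. All estimates below are uniform in $\Theta$.

The matrix $\rho+\Theta x$ is odd and $2L$-Lipschitz. The entries of $\Theta x$ are centered normals of variance $O(L^{-2})$. So each entry of $\rho+\Theta x$ exceeds $2\tau$ in absolute value with probability at most $2\exp(-L^\omega)$. Its fourth moment is $O(L^4)$, so its second moment is at most $5\tau^2$.

Let $u^0$ be obtained by projecting each column of $\rho+\Theta x$ onto the ball of radius $3\tau\sqrt{I_n}$. By Gaussian concentration, $u^0=\rho+\Theta x$ w.h.p. Define
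\[
\tau_k=3\tau\eta^k/\sqrt{b_0},\qquad u^{k+1}=P_n\soft_{\tau_k}(u^k),\qquad u=P_n^\perp\sum_{k\ge0}\soft_{\tau_k}(u^k).
\]
A vector of norm at most $3\tau\eta^k\sqrt{I_n}$ has at most $b_0I_n$ entries larger than $\tau_k$ in absolute value. By (\ref{good}), the piecewise linear map $P_n\soft_{\tau_k}$ is $\eta$-Lipschitz on this ball. By induction, the columns of $u^k$ lie in the ball, and $u^k$ is odd and $2L\eta^k$-Lipschitz. Thus $u$ is regular. Telescoping gives
\begin{equation}
u^0-u=\sum_k\big(u^k-\soft_{\tau_k}(u^k)\big),\qquad\|u^0-u\|_\infty\le\frac{3\tau}{(1-\eta)\sqrt{b_0}}.
\label{tele}
\end{equation}

We next show that $u$ has a small covariance. Let $p_k=\max_i\Prob(|u_i^k|>\tau_k)$, so that $p_0\le2\exp(-L^\omega)$. The derivative of $\soft_{\tau_k}$ vanishes on $(-\tau_k,\tau_k)$. Hence (\ref{gauss}), applied to $\langle\phi,\soft_{\tau_k}(u^k)\rangle$, gives
\[
\|\Cov(\soft_{\tau_k}(u^k))\|\le4L^2\eta^{2k}p_k .
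\]
By Chebyshev's inequality, $p_{k+1}\le4L^2\eta^{2k}p_k/\tau_{k+1}^2\le L^4p_k$. Therefore
\[
\|\Cov u\|^{1/2}\le2L\sum_k\eta^k\min\big(1,L^{2k}\sqrt{p_0}\big)\le1/L .
\]
For the last step, split the sum at $k=L^{\omega/2}$. Both parts decay faster than any power of $L$.

By Cauchy--Schwarz, $\|\Theta(u)\|\le c_nL^{-1}\|\E xx^T/J_n\|^{1/2}\le1/L$ for large $I$. So $\Theta\mapsto\Theta(u)$ is a continuous map of the ball $\|\Theta\|\le1/L$ into itself. By Brouwer's theorem we may choose $\Theta$ with $\Theta(u)=\Theta$. Then, w.h.p.,
\[
\rho=(u^0-u)+\big(uV_n-\Theta(u)x\big)+P_n^\perp uV_n^\perp .
\]
The first two terms have entries $O(\tau)$, by (\ref{tele}) and Lemma~\ref{lemgram}(II). The third has operator norm at most $2\sqrt{J_n}/L\le\tau\sqrt{J_n}$, by Lemma~\ref{lemgram}(I). Pairing with $H$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lemL1}}
\label{appE}

\begin{proof}
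Write $\Gamma=\Gamma_1\cup\Gamma_2$ with independent Bernoulli sets of densities $p_1>c_n$ and $p_2>0$. W.h.p.\ every column of the mode-$n$ unfolding contains at least $(p_1+c_n)I_n/2$ points of $\Gamma_1$, and (H) holds for all these sets of rows. Condition on $\ten{X}_0$ and $\Gamma_1$, assuming this event and Lemma~\ref{lemgram}(I). The latter gives $(V_n)_{jj}\le CI/J_n\le C/I$.

For column $j$, consider the vectors with at most $b_0I_n$ nonzero entries in $\Gamma_1$. By (H), $P_n^\perp$ has a $b_1^{-1}$-Lipschitz inverse on this set. By Kirszbraun's theorem the inverse extends to a $b_1^{-1}$-Lipschitz map $\Psi_j$ on $\mathbb{R}^{I_n}$, with $\Psi_j(0)=0$.

Every vector $h$ is within distance $\|h_{\Gamma_1}\|_1/\sqrt{b_0I_n}$ of this set, as one sees by keeping its largest entries in $\Gamma_1$. Let $\Psi(H)$ be the tensor with columns $\Psi_j(P_n^\perp H_j)$. It follows that
\begin{equation}
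\|H-\Psi(H)\|_1\le C\|H_{\Gamma_1}\|_1 .
\label{dec}
\end{equation}

For $\tau>0$ put
\[
\mathcal{K}=\{H:\|H\|_1\le1,\ \sqrt{J_n}\|H^{[n]}\|_*\le\tau\},\qquad
Y=\sup_{H\in\mathcal{K}}\big(p_2\|\Psi(H)\|_1-\|\Psi(H)_{\Gamma_2}\|_1\big).
\]
Let $G$ be an independent $I_n\times J_n$ Gaussian matrix. Symmetrization and the Sudakov--Fernique inequality give
\begin{align*}
\E Y&\le C\,\E\sup_{\mathcal{K}}\langle G,|\Psi(H)|\rangle\le C\,\E\sup_{\mathcal{K}}\langle G,P_n^\perp H\rangle\\
&\le C\tau\,\E\|G\|/\sqrt{J_n}+C\,\E\|P_n^\perp GV_n\|_\infty\le C\tau+o(1).
\end{align*}
The last step uses that the entries of $P_n^\perp GV_n$ have variance $O(1/I)$.

On $\mathcal{K}$ we have $\|P_n^\perp H\|_F\le\tau/\sqrt{J_n}+CI^{-1/2}$, so $\|\Psi(H)\|_F=o(1)$ uniformly. Thus $Y$ is a convex $o(1)$-Lipschitz function of the indicators of $\Gamma_2$. A convex $L$-Lipschitz function of independent variables in $[0,1]$ has variance at most $L^2$~\cite{BoLM}. So, for a small fixed $\tau$, we have $Y\le p_2/2$ w.h.p.

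Now let $\|H\|_1=1$. If $H\notin\mathcal{K}$, then $\sqrt{J_n}\|H^{[n]}\|_*>\tau$. If $H\in\mathcal{K}$, then (\ref{dec}) gives
\[
p_2\big(1-C\|H_{\Gamma_1}\|_1\big)\le\|H_{\Gamma_2}\|_1+C\|H_{\Gamma_1}\|_1+p_2/2 ,
\]
so $\|H_\Gamma\|_1$ is at least a positive constant. The lemma follows by homogeneity.
\end{proof}

\section{Proof of Theorems~\ref{the1}(I) and~\ref{the2}(I)}
\label{appF}

\begin{proof}\textbf{of Theorem~\ref{the2}(I).}
Choose an admissible $t$ with support $S$ such that $m(t)=a^2$ and $t_n\gamma_n<w_n$ for all $n\in S$.

\medskip\noindent\emph{Step 1: some $n_0\in S$ has $c_{n_0}<\beta$.}
By Cauchy--Schwarz,
\[
\sqrt{q-d^2\sigma^2}=\sqrt\nu\,\E(1-R)=\sqrt\nu\sum_nt_n\E[\xi_nR]\le\sum_n(1-c_n)t_n\gamma_n<\sum_n(1-c_n)w_n .
\]
Also $a^2\le d^2\sigma^2\le\beta q$, so $a^2\le\frac{\beta}{1-\beta}(q-d^2\sigma^2)$. Hence some $n_0\in S$ satisfies $c_{n_0}/(1-c_{n_0})^2<\beta/(1-\beta)$, which implies $c_{n_0}<\beta$.

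Fix $\varepsilon$ so small that $\beta-\varepsilon>c_{n_0}$, and that the adjusted parameters of Section~\ref{sec3:alg} satisfy $t_n\gamma_n<w_n-2\varepsilon$ on $S$.

\medskip\noindent\emph{Step 2: the spectral constraints.}
Fix $k$. By (\ref{cov}), $\Cov W_n=\nu t_n^2P_n^\perp\mathsf{R}^2+o(1)$ in operator norm. Sum the diagonal blocks of this matrix over the mode-$n$ fibers. This takes the trace in all other modes, and gives
\[
J_n^{-1}\E\big[W_{n,(n)}W_{n,(n)}^T\big]=t_n^2\gamma_n^2P_n^\perp+o(1).
\]
By Lemma~\ref{lemgram}(I), w.h.p.
\begin{equation}
\|W_{n,(n)}\|\le(w_n-\varepsilon)\sqrt{J_n}\qquad(n\in S).
\label{spec}
\end{equation}

\medskip\noindent\emph{Step 3: the residual.}
Let $\Theta_n=\Theta(W_n)$, formed in mode $n$. By (\ref{cov}), $\|\Theta_n\|\to0$. Put $\rho=-e^k+\sum_{n\in S}\Theta_nx$. Since $\sqrt m=\sum_nw_n\sqrt{c_n}$, (\ref{ident}) and Lemma~\ref{lemgram}(II) give, w.h.p.,
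\begin{equation}
y^k=\sum_{n\in S}\fold_n\big(w_n\sqrt{J_n}Q_n+W_{n,(n)}V_n^\perp\big)+\rho+\rho',\qquad\|\rho'\|_\infty=o(1).
\label{cert}
\end{equation}
Let $C_0,C_1$ be the constants of Lemmas~\ref{lemcorr} and~\ref{lemL1} for the mode $n_0$ and the set $\Gamma$ of Section~\ref{sec3:alg}. Put $\tau=\varepsilon/(2C_0C_1)$.

There is $C_2>1$, independent of $k\ge1$, such that $\rho$ is odd and $C_2^k$-Lipschitz for large $I$. By Lemma~\ref{lemSE} and (\ref{contr}),
\[
\limsup_{I\to\infty}\max_i\Prob(|\rho_i|>\tau)\le2\exp\big(-\tau^2\varrho^{-k}/(8\sigma^2)\big).
\]
Choose $\omega\in(0,1)$ with $C_2^\omega<1/\varrho$. For a sufficiently large fixed $k$, Lemma~\ref{lemcorr} applies with $L=C_2^k$.

\medskip\noindent\emph{Step 4: conclusion.}
For every $H$, the subgradient inequality for the nuclear norm gives
\[
\|(\ten{X}_0+H)_{(n)}\|_*-\|\ten{X}_{0,(n)}\|_*\ge\langle Q_n,H_{(n)}\rangle+\|H^{[n]}\|_* .
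\]
We have $y^k=s$ outside $\Omega_0$, $|y^k|\le1$ everywhere, and $|y^k|\le1-\varepsilon$ on $\Gamma$. Hence
\[
\|(\ten{E}_0-H)_\Omega\|_1-\|\ten{E}_0\|_1\ge\|H_{\Omega_0}\|_1-\langle s,H\rangle\ge\varepsilon\|H_\Gamma\|_1-\langle y^k,H\rangle .
\]
Add these inequalities with their weights, and use (\ref{spec}) and (\ref{cert}). W.h.p., for all $H$, the objective at $\ten{X}_0+H$ exceeds its value at $\ten{X}_0$ by at least
\[
\varepsilon\|H_\Gamma\|_1+\varepsilon\sqrt{J_{n_0}}\|H^{[n_0]}\|_*-\big(C_0\tau+o(1)\big)\mathcal{N}_{n_0}(H)\ \ge\ \frac{\varepsilon}{3C_1}\mathcal{N}_{n_0}(H).
\]
The last step is Lemma~\ref{lemL1}. So $\ten{X}_0$ is the unique solution.
\end{proof}

We record an optimality condition that is used twice. Let $\theta$ minimize the expectation in (\ref{delta}) subject to $\theta\ge0$ and $\sum_{n\in S}\theta_n=u$, and put $t_n=\theta_n(1-c_n)/c_n$. The derivative of the expectation in $\theta_n$ is $-(1-c_n)^2c_n^{-1}\E[R^2\mid\xi_n=1]$. The sum of these derivatives, weighted by the $\theta_n$, is $-\E[R-R^2]$. The Karush--Kuhn--Tucker conditions therefore read
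\begin{equation}
\frac{(1-c_n)^2}{c_n}\,\E[R^2\mid\xi_n=1]\le\frac{\E[R-R^2]}{u}\quad(n\in S),\qquad\text{with equality if }\theta_n>0 .
\label{kkt}
\end{equation}

\begin{proof}\textbf{of Theorem~\ref{the1}(I).}
We have $\E R=\delta_S<\kappa\le\beta$. So $t$ is admissible, $\sigma>\sigma_*$ and $\psi>0$. Put $\mu=\nu\E[R-R^2]$. By (\ref{mid}), $m(t)>\mu>0$. By (\ref{kkt}) with $u=1$,
\[
t_n\gamma_n=\theta_n\sqrt{\mu/c_n}<w_n\qquad\text{whenever }\theta_n>0 .
\]
Moreover $\sum_nw_n\sqrt{c_n}=\sqrt{m(t)}$. Thus $\Lambda(w)<1$, and Theorem~\ref{the2}(I) applies. If $\alpha=0$, the completion problem is the restriction of (\ref{snn}) to a set containing $\ten{X}_0$, so it has the same unique solution.
\end{proof}

\section{Proof of Theorems~\ref{the1}(II) and~\ref{the2}(II)}
\label{appG}

Define
\[
\Phi_0(H)=\|H_{\Omega_0}\|_1-\langle s,H\rangle,\qquad
\Phi_n(H)=\sqrt{c_n}\,\langle x,H\rangle+\sqrt{(1-c_n)M}\,\|P_n^\perp H\|_F .
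\]
W.h.p.\ these functions are $C\sqrt M$-Lipschitz. They bound the change of the terms of (\ref{snn}), as follows. Let $\|H\|_F\le C\sqrt M$, and let $u>0$ be small and fixed. Splitting by $P_n$ and $P_n^\perp$ gives
\[
\|(\ten{X}_0+uH)_{(n)}\|_*\le\sqrt{r_n}\,\|\ten{X}_0+uH\|_F+u\sqrt{I_n-r_n}\,\|P_n^\perp H\|_F .
\]
By Lemma~\ref{lemgram}(I), $\|\ten{X}_{0,(n)}\|_*=(1-o(1))\sqrt{r_n}\|\ten{X}_0\|_F$ and $\|x\|_F^2=(1+o(1))M$. Hence
\begin{equation}
\sqrt{J_n}\big(\|(\ten{X}_0+uH)_{(n)}\|_*-\|\ten{X}_{0,(n)}\|_*\big)\le u\,\Phi_n(H)+Cu^2M+o(M).
\label{step1}
\end{equation}
The $\ell_1$ term changes by at most $u\Phi_0(H)+2u\sum|H_i|$, where the sum is over the corrupted entries with $|\ten{E}_{0,i}|<u|H_i|$. Each such entry has $0<|\ten{E}_{0,i}|\le\sqrt u$ or $|H_i|>u^{-1/2}$. By the law of large numbers and Cauchy--Schwarz, w.h.p.
\begin{equation}
\|(\ten{E}_0-uH)_\Omega\|_1-\|\ten{E}_0\|_1\le u\,\Phi_0(H)+u\,\epsilon(u)M,
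\label{step2}
\end{equation}
where $\epsilon(u)$ is deterministic and tends to zero with $u$.

\begin{lemma}
\label{lemdesc}
Let $t$ be admissible with $m(t)>0$, and let $\tau>0$. There is a tensor $H$, depending only on $\ten{X}_0$ and $\zeta$, such that w.h.p.\ $\|H\|_F\le C\sqrt M$ and, for all $n$,
\[
\frac{\Phi_0(H)}{M}\le\frac{d\,\psi}{1-d}+\tau,\qquad
\frac{\Phi_n(H)}{M}\le(1-c_n)\gamma_n-\sqrt{c_nm}+\tau,\qquad
\frac{\|H_{\Omega_0}\|_F^2}{M}\le\frac{\E(\sigma|Z|-1)_+^2}{(1-d)^2}+\tau .
\]
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg1}, and put $y=F(z^k,\zeta)$ and $H=d(y-z^k)/(1-d)$. Checking the three types of entry shows that $\Phi_0(H)=d\langle y,z^k-y\rangle/(1-d)$. Also $|H|\le|\soft_1(z^k)|/(1-d)$ on $\Omega_0$. By the law of large numbers, $\|y-y^k\|_F^2\le C\varepsilon M$ w.h.p.

Taking traces in Lemma~\ref{lemgram}(I) shows that inner products of regular tensors are w.h.p.\ within $o(M)$ of their means. By Lemma~\ref{lemSE}, the following limits hold in probability, with the adjusted parameters:
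\begin{gather*}
\langle y^k,z^k-y^k\rangle/M\to d\sigma^2-q,\qquad\|\soft_1(z^k)\|_F^2/M\to\E(\sigma|Z|-1)_+^2,\\
\langle x,\mathsf{R}v^k\rangle/M\to0,\qquad\|P_n^\perp\mathsf{R}v^k\|_F^2/M\to(1-c_n)\gamma_n^2 .
\end{gather*}
By (\ref{ident}) and (\ref{contr}), w.h.p.\ $H$ is within $C(\sqrt\varepsilon+\varrho^{k/2})\sqrt M$ of $\mathsf{R}v^k-\sqrt m\,x$ in Frobenius norm. Take $\varepsilon$ small, and then $k$ large.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{the1}(II).}
We claim that there is $\tau>0$ such that w.h.p.\ some $H$ with $\|H\|_F\le C\sqrt M$ satisfies
\begin{equation}
\Phi_n(H)\le-\tau M\ \ (n\in S),\qquad\text{and}\qquad
\begin{cases}\Phi_0(H)\le-\tau M&\text{if }\alpha>0,\\ H_\Omega=0&\text{if }\alpha=0.\end{cases}
\label{claim}
\end{equation}

First suppose $\pi_S<\kappa$. The minimum in (\ref{delta}) under the constraint $\sum\theta_n=u$ is continuous in $u$. It equals $\delta_S$ at $u=1$ and tends to $\pi_S$ as $u\to\infty$. So it equals $\kappa$ for some $u>1$. Let $t^0$ correspond to a minimizer. By (\ref{kkt}) and continuity, there is $\lambda<1$ such that all admissible $t$ near $t^0$ satisfy
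\begin{equation}
(1-c_n)\gamma_n\le\lambda\sqrt{c_n\mu}\quad(n\in S),\qquad\text{where }\mu=\nu\E[R-R^2]=m-\frac{d\,\psi}{1-d}.
\label{gap}
\end{equation}

If $\alpha>0$, then $t^0$ is admissible and has $\psi=0$. Multiply it by a factor slightly less than one. Then $\psi<0$, and $m$ is still close to $\mu$. Lemma~\ref{lemdesc} and (\ref{gap}) give (\ref{claim}).

If $\alpha=0$, multiply $t^0$ by a factor that decreases to one. Then $\sigma\to0$, $\psi\ge0$ and $\nu/\sigma^2\to\beta/(1-\beta)$. By (\ref{gap}), $(1-c_n)\gamma_n-\sqrt{c_nm}\le-\sigma/C$. On the other hand, $\E(\sigma|Z|-1)_+^2=o(\sigma^2)$. Fix a small $\sigma$, take $H$ from Lemma~\ref{lemdesc} with a small tolerance, and set its entries on $\Omega_0=\Omega$ to zero. Since the $\Phi_n$ are Lipschitz, this gives (\ref{claim}).

Now suppose $\kappa\le\pi_S$. Relabel each entry that is not clean as clean, independently with probability $p$. The value of $\kappa$ for the relabeled model is continuous in $p$ and tends to $1$ as $p\to1$. Choose $p$ so that it lies in $(\pi_S,\delta_S)$, and construct $H$ for the relabeled model. The original signs at the relabeled entries are independent of $H$, so they contribute $o(M)$ to $\langle s,H\rangle$ w.h.p. The original clean set is contained in the new one. Thus (\ref{claim}) holds for the original model too.

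By (\ref{step1}) and (\ref{step2}), a small fixed step along $H$ lowers each $\sqrt{J_n}\|\ten{X}_{(n)}\|_*$, $n\in S$, by at least $\tau'M$, where $\tau'>0$ is a constant. If $\alpha>0$, it lowers the $\ell_1$ term by at least the same amount. Each of these terms is $\sqrt M$-Lipschitz. So, for any weights supported in $S$, every solution is at distance at least $\tau'\sqrt M$ from $\ten{X}_0$.

If $\alpha=0$, the step leaves the observed entries unchanged. For both the penalized and the constrained problem, the weighted sum of nuclear norms at a solution is then at least $\tau'M\sum_nw_n$ below its value at $\ten{X}_0$. The same bound on the distance follows. Finally, $\|\ten{X}_0\|_F\le\sqrt M$ w.h.p.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{the2}(II).}
If $\pi_S\ge\kappa$, then $\delta_S>\kappa$ and Theorem~\ref{the1}(II) applies. So assume $\pi_S<\kappa$, that is, $m_S>0$. By Lemma~\ref{lemdesc}, (\ref{step1}), (\ref{step2}) and the Lipschitz bound just used, it suffices to find an admissible $t$ with $m(t)>0$ and
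\[
\mathcal{D}(t):=\frac{d\,\psi}{1-d}+\sum_{n\in S}w_n(1-c_n)\gamma_n-a\sqrt m<0 .
\]

Suppose $a^2>m_S$. Let $t$ tend to infinity along a ray with support $S$. Then $\gamma_n\to0$ for $n\in S$, and $\mathcal{D}(t)\to m_S-a\sqrt{m_S}<0$.

Suppose $a^2<m_S$. For a positive probability vector $p$ on $S$, Lemma~\ref{lemray} gives a unique multiple $t(p)$ of $(1/p_n)_{n\in S}$ with $m=a^2$. By strict monotonicity it depends continuously on $p$. Put
\[
h_n(p)=(1-c_n)(t_n^2\gamma_n^2-w_n^2),\qquad t=t(p).
\]
Then $h_n\ge-w_n^2$. Since $\Lambda(w)>1$, there is $h_0>0$ such that $\max_nh_n(p)\ge h_0$ for all $p$.

Let $\Delta$ be the set of probability vectors on $S$ with all $p_n\ge\tau$. Apply Brouwer's theorem to $p\mapsto\mathrm{Proj}_\Delta(p+h(p))$. A fixed point $p$ maximizes $\langle h(p),\cdot\rangle$ over $\Delta$. Hence, for small $\tau$,
\[
\langle h(p),p\rangle\ge(1-N\tau)h_0-\tau\sum_nw_n^2>0 .
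\]
At $t=t(p)$, (\ref{mid}) and $m=a^2$ give
\[
\mathcal{D}(t)=\sum_{n\in S}(1-c_n)\gamma_n(w_n-t_n\gamma_n)\le-\sum_{n\in S}\frac{h_n(p)}{2t_n}<0,
\]
because $1/t_n$ is proportional to $p_n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem{BLM} M.~Bayati, M.~Lelarge and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{BoLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLX} J.-F. Cai, J.~Li and D.~Xia. Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895.
\bibitem{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma and J.~Wright. Robust principal component analysis? \emph{J. ACM}, 58, 2011.
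\bibitem{Ch} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{DTMC} H.~Dong, T.~Tong, C.~Ma and Y.~Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109.
\bibitem{DT} D.~L. Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem{DLS} R.~Dudeja, Y.~M. Lu and S.~Sen. Universality of approximate message passing with semi-random matrices. arXiv:2204.04281.
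\bibitem{GQ} D.~Goldfarb and Z.~Qin. Robust low-rank tensor recovery: models and algorithms. arXiv:1311.6182.
\bibitem{GJKP} N.~Gorini, C.~Jones, D.~Kunisky and L.~Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\bibitem{HMGW} B.~Huang, C.~Mu, D.~Goldfarb and J.~Wright. Provable models for robust low-rank tensor completion. \emph{Pac. J. Optim.}, 11, 2015.
\bibitem{JN} J.~Q. Jiang and M.~K. Ng. Parallel active subspace decomposition for scalable and efficient tensor robust principal component analysis. arXiv:1712.09999.
\bibitem{LMWY} J.~Liu, P.~Musialski, P.~Wonka and J.~Ye. Tensor completion for estimating missing values in visual data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.
\bibitem{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{MP} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.
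\bibitem{MHWG} C.~Mu, B.~Huang, J.~Wright and D.~Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.
\bibitem{OJFEH} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{RSF} S.~Rangan, P.~Schniter and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem{THK} R.~Tomioka, K.~Hayashi and H.~Kashima. Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.
\bibitem{WZF} T.~Wang, X.~Zhong and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.
\end{thebibliography}

\end{document}
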